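# Sharp Thresholds and an Exact Method for Hadamard Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hadamard completion is the problem of recovering a Hadamard matrix of order $n$ from a random subset of its entries. The best guarantee we know of allows a fraction $O(1/\log n)$ of the entries to be missing, and solvers for binary orthogonal optimization break down when about half are missing. We prove that every Hadamard matrix can be recovered exactly, with probability tending to one, from a random $45\%$ of its entries in $O(n^3\log\log n)$ operations. We also determine the sharp threshold for methods composed of finitely many entrywise and singular-value maps. It is the same for all Hadamard matrices. It equals $1/2$ when the entrywise maps are linear, and an explicit constant $\rho_*<0.45$ in general. The proofs rest on an asymptotic freeness result that requires concentration but no independence.

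## 1 Introduction

Let $H\in\{-1,1\}^{n\times n}$ satisfy $H^\top H=nI$, and reveal each entry independently with probability $\rho\in(0,1)$. Let $\mathcal I$ be the revealed set, $\chi$ its indicator matrix, and $\mathcal P_{\mathcal I}X=\chi\circ X$. We consider the problem of recovering $H$ from
$$X^0=\mathcal P_{\mathcal I}H .$$
Nothing is assumed about how $H$ was constructed.

Lv and Xiao [1] use this problem to test their smoothing penalty method SPBO. For $n=32,48,64,96$, half of their runs end feasible at observation ratios $0.540$, $0.524$, $0.524$ and $0.513$, and all competing methods need more. The value $1/2$ is a natural barrier, since the orthogonal group has dimension $n(n-1)/2$. This raises three questions. Is there a transition at a constant ratio? Does it depend on $H$? Can binarity move it below $1/2$?

We call a sequence $X^0,X^1,\dots,X^K$ a *first-order method* if each iterate comes from one of the following steps.

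- **Entrywise step.** $X^k_{ij}=f_k(\chi_{ij};X^0_{ij},\dots,X^{k-1}_{ij})$, where $f_k(0;\cdot)$ and $f_k(1;\cdot)$ are odd and Lipschitz.
- **Spectral step.** $X^k=\sqrt n\,h_k(X^{k-1}/\sqrt n)$, where $h_k$ is odd and Lipschitz and acts on the singular values.

The length $K$ and the functions may depend on $\rho$, but not on $n$ or $H$. Oddness makes the method commute with sign changes of rows and columns. The method is *entrywise linear* if all $f_k(0;\cdot)$ and $f_k(1;\cdot)$ are linear. Such a method can exploit orthogonality, but it cannot clip or round entries.

**Example 1 (Projections).** Projection onto the points of $[-1,1]^{n\times n}$ that agree with the data is an entrywise step. Projection onto $\{X:\|X\|_2\le\sqrt n\}$ is a spectral step.

**Example 2 (Penalty gradients).** A gradient step for $\|X^\top X-nI\|_F^2$ with step size $\alpha/n$ applies an odd cubic to the singular values. It agrees with a spectral step as long as $\|X\|_2=O(\sqrt n)$.

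### 1.1 Related work

Kline [2] showed that matrix inversion recovers a Hadamard matrix with $O(n^2/\log n)$ randomly deleted entries. Douglas–Rachford iterations [3], neural networks [4] and penalty methods [1] have been tested on the problem without recovery guarantees. Low-rank completion theory does not apply, because all singular values of $H$ are equal.

Our algorithm combines a regularized form of Kline's inversion with the divergence-free corrections of orthogonal and vector approximate message passing [5, 6]. Such corrections were applied to singular-value maps in [7], and optimal singular-value shrinkage is in the spirit of [8]. Sample splitting is borrowed from Gross [9]. Our lower bound follows the strategy of [10, 11], which reduces general first-order methods to Bayes-optimal message passing.

The main difficulty is the state evolution. Universality for entrywise iterations is known for semi-random matrices [12] and for punctured deterministic orthogonal matrices [13]. Chen and El Alaoui [14] give a free-probabilistic state evolution for random matrix discrepancy, and Anderson and Farrell [15] obtain freeness from Hadamard matrices and independent signed permutations. Here $H$ is deterministic, both kinds of step are nonlinear, and every iterate depends on the same mask.

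### 1.2 Contributions

i. We prove that every Hadamard matrix can be completed exactly in polynomial time whenever $\rho>\rho_*$ (Theorem 3). The constant $\rho_*$ is defined in (7) and satisfies $1/4<\rho_*<0.45$. Thus fewer entries suffice than the orthogonal group has dimensions.

ii. We show that $\rho_*$ is the sharp threshold for first-order methods, and that $1/2$ is the sharp threshold for entrywise linear ones (Theorem 2).

iii. We show that entrywise and matrix multiplications by centered Lipschitz functions of Gaussian variables behave freely, whatever their mutual dependence (Proposition 1). This yields one state evolution for all Hadamard matrices (Theorem 1).

### 1.3 Organization

Section 2 fixes notation and defines $\rho_*$. Section 3 proves freeness, the state evolution and the thresholds. Section 4 treats exact completion, and Section 5 concludes. The scalar estimates are proved in the appendix.

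## 2 Preliminaries

Put $N=n^2$, and let $J$ be the $n\times n$ all-ones matrix. We write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms. Linear operators on $\mathbb R^{n\times n}$ are viewed as $N\times N$ matrices in the standard basis $(e_a)$. For both matrices and operators, set
$$\langle A,B\rangle=N^{-1}\operatorname{tr}(A^\top B),\qquad |A|=\|A\|_F/n .$$
Limits are taken along an arbitrary sequence of Hadamard matrices with $n\to\infty$, so the conclusions are uniform in $H$. Constants $C$ do not depend on $n$.

We work with $V=H\circ X$, which turns the target $H$ into $J$. Define
$$\Phi V=H^\top(H\circ V)/n,\qquad TV=\Phi^{-1}\big((\Phi V)^\top\big).$$
Then $\sqrt n\,\Phi$ is a Frobenius isometry and $\Phi J=I$. Entrywise steps keep their form, with $V^0=\chi$, and a spectral step becomes $\Phi V^k=h_k(\Phi V^{k-1})$. The operator $T$ is an orthogonal involution with
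$$T_{ij,kl}=H_{ij}H_{il}H_{kj}H_{kl}/n,\qquad \operatorname{tr}T=n. \tag{1}$$

Let $g=(g^1,g^2,\dots)$ be independent standard Gaussian $n\times n$ matrices, and realize $\chi$ by thresholding $g^1$. A random matrix is *regular* if it is an $O(1)$-Lipschitz function, in Frobenius norm, of a fixed number of the $g^j$.

Let $\tilde g$ be an independent copy of the variables in use, taken from the unused $g^j$, and put $g_\lambda=\lambda g+\sqrt{1-\lambda^2}\,\tilde g$. For Lipschitz $F,F'$ and convex $\Psi$, we use the covariance identity [16] and the Maurey–Pisier inequality [17]:
$$\operatorname{Cov}(F,F')=\int_0^1\mathbb E\big[\nabla F(g)\nabla F'(g_\lambda)^\top\big]d\lambda, \tag{2}$$
$$\mathbb E\Psi(F-\mathbb EF)\le\mathbb E\Psi\big(\tfrac\pi2\nabla F(g)\tilde g\big). \tag{3}$$

By Gaussian concentration, a centered regular matrix $v$ has uniformly subgaussian entries. A net argument gives a constant $R$ such that $\|\Phi v\|_2<R$ with probability at least $1-e^{-n}$. For any such $R$, we write $\hat v$ for the Frobenius projection of $\Phi v$ onto $\{\|\cdot\|_2\le R\}$.

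A *circular family* $(c_i)$ with covariance $\Sigma$ lives in a von Neumann algebra with trace $\tau$ and $L^2$ norm $\|a\|=\tau(a^*a)^{1/2}$ [18]. Its moments are determined by
$$\tau(c_l^*Q)=\sum_i\ \sum_{Q=Ac_iB}\Sigma_{il}\,\tau(A)\tau(B) \tag{4}$$
for monomials $Q$. Uncorrelated members are $*$-free. An odd Lipschitz function acting on singular values is Lipschitz in both the Frobenius and the $L^2(\tau)$ norm, as one sees by Hermitian dilation.

In a Hilbert space with a distinguished unit vector $1$, write $u=a\cdot1+x$ with $x\perp1$. We call $x$ the *noise* of $u$ and put $\operatorname{snr}u=a^2/\|x\|^2$, with $0/0=0$. If $u$ and $w$ have orthogonal noises, least squares gives
$$\min_{\alpha,\beta\in\mathbb R}\|1-\alpha u-\beta w\|^2=\frac1{1+\operatorname{snr}u+\operatorname{snr}w}. \tag{5}$$

Let $Z$ be standard normal and $c$ circular of variance one. Taking infima over odd Lipschitz functions, define
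$$m(s)=\inf_f\mathbb E\big(1-f(\sqrt s+Z)\big)^2,\qquad M(\gamma)=\inf_h\|1-h(\sqrt\gamma+c)\|^2 .$$
The first is the minimum mean squared error for a random sign in Gaussian noise. It is attained by $f(u)=\tanh(\sqrt s\,u)$ and equals $1-\mathbb E\tanh(s+\sqrt sZ)$. Set
$$\phi(\gamma)=\frac1{M(\gamma)}-1-\gamma,\qquad \psi(s)=\frac1{(1-\rho)m(s)}-1-s, \tag{6}$$
$$\rho_*=1-\inf_{\gamma>0}\frac{M(\gamma)}{m(\phi(\gamma))}. \tag{7}$$

The following estimates are proved in the appendix.

**Lemma 1.** *Let $s_0(\gamma)=\gamma(2\gamma-1)/(2\gamma+1)$.*

i. *If $0<t<2$ and $y=1+\sqrt t\,c$, then $q=4y\big(y^*y+(1-t/2)^2\big)^{-1}-y$ satisfies $\tau(q)=1$, $\tau(c^*q)=0$ and $\operatorname{snr}q=s_0(1/t)$.*

ii. *We have $\max\{0,s_0(\gamma)\}\le\phi(\gamma)\le\gamma(1-M(\gamma))$. Consequently, $\sup_\gamma\gamma M(\gamma)=1/2$.*

iii. *The infimum defining $M$ may be restricted to linear combinations of the functions $\sigma/(\sigma^2+z)$, $z>0$.*

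iv. *There are $\rho_1\in(0.44,0.45)$ and $c_0>0$ such that $\psi(s)\ge\gamma+c_0$ whenever $\rho\ge\rho_1$ and $\max\{0,s_0(\gamma)\}\le s\le\gamma$. Moreover, $1/4<\rho_*\le\rho_1$.*

A coarse quadrature, which we do not use, places $\rho_*$ between $0.42$ and $0.43$.

## 3 Freeness, State Evolution, and Sharp Thresholds

### 3.1 Products of entrywise and matrix multipliers

Define operators of types $\mathsf D$, $\mathsf L$ and $\mathsf R$ by
$$\pi_{\mathsf D}(v)V=v\circ V,\qquad \pi_{\mathsf L}(v)V=\Phi^{-1}(\Phi v\,\Phi V),\qquad \pi_{\mathsf R}(v)V=\Phi^{-1}(\Phi V\,\Phi v).$$
For each type, $\|\pi(v)\|_F=\|v\|_F$. For types $\mathsf L$ and $\mathsf R$ we also have
$$\|\pi(v)\|_2=\|\Phi v\|_2\le\|v\|_F/\sqrt n. \tag{8}$$
In the coordinates $\sqrt n\,\Phi$, these two types are the operators $P\otimes I$ and $I\otimes Q$, and $T$ exchanges the tensor factors. Tensor notation always refers to these coordinates.

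We measure an operator $U$ in two ways:
$$d(U)=\Big(\frac1N\sum_{a,b}U_{ab}^4\Big)^{1/2},\qquad \omega(U)=\max_{\|P\|_F=\|Q\|_F=1}\frac1n\operatorname{tr}\big((P\otimes Q)U\big).$$
Note that $d(U)\le\|U\|_2|U|$ and $\omega(U)\le|U|\le\|U\|_2$, and that $d(T)=\omega(T)=1/n$. For types $\mathsf A,\mathsf B$ and $K\in\mathbb R^{N\times N}$, put
$$\Gamma_{\mathsf{AB}}(U)K=\sum_{a,b}K_{ab}\,\pi_{\mathsf A}(e_a)\,U\,\pi_{\mathsf B}(e_b).$$
Let $\|\Gamma_{\mathsf{AB}}(U)\|$ be the norm of this linear map with respect to Frobenius norms. It does not depend on the orthonormal bases used in the sum.

**Lemma 2.**

i. *$|\Gamma_{\mathsf{DD}}(U)K|^2\le\|K\|_2^2\,d(U)$.*

ii. *If exactly one of $\mathsf A,\mathsf B$ is $\mathsf D$, then $\|\Gamma_{\mathsf{AB}}(U)\|\le\|U\|_2/\sqrt n$.*

iii. *If neither is $\mathsf D$, then $\|\Gamma_{\mathsf{AB}}(U)\|\le\omega(U)$ for $\mathsf A=\mathsf B$, and $\|\Gamma_{\mathsf{AB}}(U)\|\le\omega(UT)$ for $\mathsf A\ne\mathsf B$.*

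*Proof.* Since $\Gamma_{\mathsf{DD}}(U)K=K\circ U$, item (i) follows from Cauchy–Schwarz. Row $a$ of $\Gamma_{\mathsf{DB}}(U)K$ is $e_a^\top U\pi_{\mathsf B}(K_{a\cdot})$, so (8) gives (ii). For $\Gamma_{\mathsf{AD}}$, use columns.

For (iii), a singular value decomposition gives $U=n\sum_r\omega_rP_r\otimes Q_r$, with Frobenius-orthonormal families $(P_r)$, $(Q_r)$ and $0\le\omega_r\le\omega(U)$. In a suitable orthonormal basis, the operators $\pi_{\mathsf L}(e_a)$ become $n^{-1/2}E_{ij}\otimes I$, where the $E_{ij}$ are matrix units. Bessel's inequality yields
$$\|\Gamma_{\mathsf{LL}}(U)K\|_F^2=\sum_r\omega_r^2\sum_{i,l}\Big(\sum_{j,k}K_{ij,kl}(P_r)_{jk}\Big)^2\le\omega(U)^2\|K\|_F^2 .$$
The case $\mathsf{RR}$ is symmetric. The other two follow from $\pi_{\mathsf R}(v)=T\pi_{\mathsf L}(Tv)T$. ∎

A *letter* is an operator $\pi_{\mathsf A}(v)$ with $v$ centered and regular and $\|\pi_{\mathsf A}(v)\|_2\le C$ surely. A *block* is either $T$ or a product $\pi_{\mathsf L}(v)\pi_{\mathsf R}(v')T^\epsilon$ with $\epsilon\in\{0,1\}$. In the latter case, one of the first two factors must be a letter, and the other must be a letter or deterministic with bounded norm. A *word* is a nonempty product of fixed length in which $\mathsf D$-letters and blocks alternate. The transpose of a word is a word. Its letters may depend on one another arbitrarily.

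**Proposition 1.** *Let $W$ be a word.*

i. *If $W\ne T$, then $|\mathbb EW|\to0$.*

ii. *If $W$ contains a block, then $\mathbb E\,d(W)\to0$.*

iii. *If $W$ contains a $\mathsf D$-letter, then $\mathbb E[\omega(W)+\omega(WT)]\to0$.*

*In particular, $N^{-1}\mathbb E\operatorname{tr}W\to0$ for every word.*

*Proof.* We use induction on the number of letters. The only word without letters is $T$, for which the claims hold.

Multiplying $U$ on either side by a $\mathsf D$-letter increases $d(U)$ by at most a constant factor. Multiplying it by a bounded operator $(P\otimes Q)T^\epsilon$ does the same to $\omega(U)+\omega(UT)$. We may therefore discard such end factors.

For (i), apply (2) to the first letter $\pi_{\mathsf A}(v)$ and the product that follows it. Up to a bounded deterministic left factor, $\mathbb EW$ becomes a sum over the later letters $\pi_{\mathsf B}(v')$ of
$$\int_0^1\mathbb E\big[(\Gamma_{\mathsf{AB}}(U)K_\lambda)\,U'\big]d\lambda,\qquad K_\lambda=\nabla v(g_\lambda)\nabla v'(g)^\top .$$
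Here $U$ lies between the two letters, $U'$ follows the second, and $\|K_\lambda\|_2\le C$. There are four cases.

- Exactly one letter has type $\mathsf D$. Then Lemma 2(ii) applies.
- Both have type $\mathsf D$. Then $U$ contains a block, and Lemma 2(i) and the induction hypothesis apply.
- They lie in different blocks. Then $U$ contains a $\mathsf D$-letter, and Lemma 2(iii) and the induction hypothesis apply.
- They lie in the same block. Then $U=I$ and $\|\Gamma_{\mathsf{LR}}(I)\|\le1/n$.

In each case the term tends to zero in $|\cdot|$.

For (ii), we may assume that $W\neq T$ begins with a block. By (i), $d(\mathbb EW)\to0$. Inequality (3) gives
$$\mathbb E(W_{ab}-\mathbb EW_{ab})^4\le C\sum_{W=U\pi_{\mathsf B}(v)U'}\mathbb E\,q_{ab}^2,\qquad q_{ab}=\sum_r\big(U\pi_{\mathsf B}(e_r)U'\big)_{ab}^2,$$
where the first sum is over the letters of $W$. If $\mathsf B\ne\mathsf D$, then $q_{ab}\le C/n$ by (8), and $\sum q_{ab}\le CN$. Hence $|q|^2\le C/n$. If $\mathsf B=\mathsf D$, then $q=(U\circ U)(U'\circ U')$, so $|q|\le d(U)\|U'\|_2^2$. In this case $U$ contains a block, and the induction hypothesis applies.

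For (iii), we may assume that $W$ begins with a $\mathsf D$-letter. Let $W_1\in\{W,WT\}$. By (i), $\omega(\mathbb EW_1)\to0$. Given $g$, each vector $\nabla v(g)\tilde g$ is Gaussian with covariance at most $CI$. Thus (3) gives
$$\mathbb E\,\omega(W_1-\mathbb EW_1)\le C\sum_{W_1=U\pi_{\mathsf B}(v)U'}\mathbb E\,\omega\big(U\pi_{\mathsf B}(\xi)U'\big),$$
where $\xi$ is an independent standard Gaussian matrix.

Condition on $g$, and let $S$ be the $N\times N$ matrix of the bilinear form
$$(P,Q)\mapsto n^{-1}\operatorname{tr}\big((P\otimes Q)U\pi_{\mathsf B}(\xi)U'\big).$$
We must bound $\|S\|_2$. The matrix $S$ is centered Gaussian with $\mathbb E\|S\|_F^2\le C$. Wick's formula and Cauchy–Schwarz give
$$\mathbb E\|S\|_2^4\le\mathbb E\operatorname{tr}(SS^\top)^2\le\|\mathbb ESS^\top\|_F^2+2\|\mathbb ES^\top S\|_F^2\le C\big(\|\mathbb ESS^\top\|_2+\|\mathbb ES^\top S\|_2\big).$$
For $\|P\|_F=1$ we have $\|P\otimes I\|_F^2=n$, and therefore
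$$\mathbb E\|S^\top P\|_F^2=\frac1n\sum_{a,b}\Big[\operatorname{tr}\big(\pi_{\mathsf R}(e_a)U\pi_{\mathsf B}(e_b)\,U'(P\otimes I)\big)\Big]^2\le C\|\Gamma_{\mathsf{RB}}(U)\|^2 .$$
Likewise, $\|\mathbb ES^\top S\|_2\le C\|\Gamma_{\mathsf{LB}}(U)\|^2$. If $\mathsf B=\mathsf D$, both bounds are $O(1/n)$ by Lemma 2(ii). Otherwise $U$ contains a $\mathsf D$-letter, and both tend to zero in expectation by Lemma 2(iii) and induction. ∎

### 3.2 State evolution

We construct increasing linear spaces $\mathcal X_k$ and $\mathcal Y_k$ of centered regular matrices, starting from $\mathcal X_0=\{0\}$. They will have the following properties.

**$(E_k)$** Let $w=(w_1,\dots,w_p)$, where each $w_i$ is one of the $g^j$ or belongs to $\mathcal X_k$. Then $\Sigma_{il}=\lim\mathbb E\langle w_i,w_l\rangle$ exists, and it vanishes between a $g^j$ and a member of $\mathcal X_k$. For $Z\sim N(0,\Sigma)$ and every continuous $\varphi$ of polynomial growth, applied entrywise,
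$$|\mathbb E\varphi(w)-\mathbb E\varphi(Z)J|\to0 .$$

**$(S_k)$** Let $y_1,\dots,y_p\in\mathcal Y_k$. Then $\Sigma_{il}=\lim\mathbb E\langle y_i,y_l\rangle$ exists. For a circular family $c$ with covariance $\Sigma$ and every real noncommutative polynomial $P$ in the variables and their adjoints,
$$|\Phi^{-1}\mathbb EP(\hat y)-\tau(P(c))J|\to0 .$$

Given $(E_k)$, let $\mathcal Y_k$ consist of the matrices $f(w)-\mathbb Ef(w)$, where $f$ has bounded first and second derivatives and
$$\mathbb Ef_i(Z)=0\quad\text{for every argument }w_i\in\mathcal X_k. \tag{9}$$
Here $f_i$ denotes a partial derivative.

Given $(S_k)$, let $\mathcal X_{k+1}$ consist of the matrices $\Phi^{-1}(P(\hat y)-\mathbb EP(\hat y))$ such that
$$\sum_{Ac_iB}\tau(A)\tau(B)=0\quad\text{for every }i. \tag{10}$$
The sum runs, with coefficients, over the unstarred occurrences of the $i$th variable in the monomials of $P$.

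**Proposition 2.** *Properties $(E_k)$ and $(S_k)$ hold for all $k\ge0$.*

*Proof.* We prove them in the order $(E_0),(S_0),(E_1),\dots$. The first is immediate.

Let $\mathcal A_k$ be the entrywise algebra of bounded Lipschitz functions of the lists in $(E_k)$. Let $\mathcal B_k$ be the matrix algebra of polynomials in $(S_k)$, and let $\mathcal B_{-1}$ be the scalars. All these spaces are invariant under the substitution $g\mapsto g_\lambda$. Write $\partial_j$ for the Jacobian with respect to $g^j$, and put $L_A=\pi_{\mathsf L}(\Phi^{-1}A)$ and $R_B=\pi_{\mathsf R}(\Phi^{-1}B)$. We ignore operators $U$ of bounded norm with $\mathbb E|U|\to0$.

*Jacobians.* The chain rule gives $\partial_jf(w)=\sum_i\pi_{\mathsf D}(f_i(w))\,\partial_jw_i$. Outside an event of probability $O(e^{-n})$, it also gives
$$\partial_j\Phi^{-1}P(\hat y)=\sum_{A\hat y_iB}L_AR_B\,\partial_jy_i+\sum_{A\hat y_i^\top B}L_AR_BT\,\partial_jy_i. \tag{11}$$
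By the properties already established, each multiplier is a letter plus a scalar multiple of $I$. Conditions (9) and (10) remove the scalar terms in front of the Jacobians from the preceding space. Induction therefore gives the following.

- Jacobians of members of $\mathcal X_k$ are linear combinations of words beginning with a block. Their letters are centered elements of $\mathcal A_{k-1}$ and $\mathcal B_{k-1}$.
- Once $(E_k)$ is known, Jacobians of members of $\mathcal Y_k$ are linear combinations of $I$ and words beginning with a $\mathsf D$-letter. Their letters come from $\mathcal A_k$ and $\mathcal B_{k-1}$.

All deterministic multipliers in these words equal $I$.

*Covariances.* Consider algebras whose means are already known to be asymptotically scalar. A product of two letters of one type from such an algebra is a letter plus a scalar. Moreover, types $\mathsf L$ and $\mathsf R$ commute, $T$ exchanges them, and $T^2=I$. Hence any product of the above words and their transposes reduces to a combination of $I$ and words.

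By Proposition 1(i), (2) and dominated convergence, two matrices $v,v'$ from a list in the property being proved satisfy
$$\big|\operatorname{Cov}(v,v')-\mathbb E\langle v,v'\rangle I-\beta_nT\big|\to0 \tag{12}$$
for some bounded $\beta_n$. The coefficient of $I$ is identified by taking traces.

*Proof of $(E_k)$.* Inner products within $\mathcal X_k$ converge by $(S_{k-1})$. For $x\in\mathcal X_k$, we have $\mathbb E\langle g^j,x\rangle=N^{-1}\mathbb E\operatorname{tr}\partial_jx\to0$.

Let $\Theta$ be any deterministic sign matrix, and let $\varphi$ have bounded derivatives up to order two. By (2),
$$\mathbb E\langle w_l,\Theta\circ\varphi(w)\rangle=\sum_{i,j}\int_0^1\frac1N\,\mathbb E\operatorname{tr}\big[\partial_jw_l(g_\lambda)^\top\,\pi_{\mathsf D}(\Theta\circ\varphi_i(w))\,\partial_jw_i(g)\big]d\lambda .$$
Split the middle factor into a letter and its mean. The Jacobians are combinations of $I$ and words beginning with a block. The letter thus produces only words, which contribute $o(1)$. By (12) and (1), the mean contributes $\sum_i\Sigma_{il}\langle\Theta,\mathbb E\varphi_i(w)\rangle+o(1)$. Since $\Theta$ is arbitrary,
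$$\frac1N\sum_a\Big|\mathbb E[w_{l,a}\varphi(w_a)]-\sum_i\Sigma_{il}\,\mathbb E\varphi_i(w_a)\Big|\to0 ,$$
where $w_a\in\mathbb R^p$ collects the entries at position $a$.

Fix $\theta\in\mathbb R^p$ and put $F_a(r)=\mathbb E\exp(\mathrm ir\,\theta\cdot w_a)$. The last display shows that the average over $a$ of $|F_a'(r)+r\,\theta^\top\Sigma\theta\,F_a(r)|$ tends to zero. Integrating in $r$, so does the average of $|F_a(1)-e^{-\theta^\top\Sigma\theta/2}|$. Fourier inversion proves $(E_k)$ for smooth compactly supported $\varphi$. The uniform subgaussian tails give the general case.

*Proof of $(S_k)$.* The inner products converge by $(E_k)$. If each of $W,W'$ is $I$ or begins with a $\mathsf D$-letter, then $W'^\top TW$ is a word. Hence $\beta_n\to0$ in (12).

We now use induction on the degree of a monomial $P$. Suppose that $P=\hat y_l^\top Q$, and let $\Theta$ be deterministic with $\|\Theta\|_2\le C$. Then
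$$n^{-1}\mathbb E\operatorname{tr}(P\Theta)=\mathbb E\langle y_l,\Phi^{-1}(Q\Theta)\rangle+o(1).$$
Apply (2) and (11), with $B\Theta$ in place of $B$. By induction, $L_A$ is a letter plus $\tau(A)I$, and $R_{B\Theta}$ is a letter plus $\tau(B)R_\Theta$.

A term containing either letter places a block between the two Jacobians. It therefore produces words and contributes $o(1)$. The remaining terms are evaluated by (12), using $\operatorname{tr}R_\Theta=n\operatorname{tr}\Theta$ and $\operatorname{tr}(R_\Theta T)=\operatorname{tr}\Theta$. We obtain
$$n^{-1}\mathbb E\operatorname{tr}(P\Theta)=\sum_i\sum_{Q=A\hat y_iB}\Sigma_{il}\,\tau(A)\tau(B)\;n^{-1}\operatorname{tr}\Theta+o(1).$$
By (4), the double sum is $\tau(P(c))$. The choice $\Theta=(\mathbb EP-\tau(P(c))I)^\top$ proves the claim. If $P=\hat y_lQ$, apply the same argument to $\operatorname{tr}(P\Theta)=\operatorname{tr}(\hat y_l^\top\Theta^\top Q^\top)$. ∎

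Consider sequences of random matrices with finite norm $\|V\|=\limsup(\mathbb E|V|^2)^{1/2}$, modulo null sequences. They form a Banach space. Let $\mathscr X$ and $\mathscr Y$ be the closures of $\bigcup\mathcal X_k$ and $\bigcup\mathcal Y_k$ in it.

**Theorem 1.** *The sum $\mathscr H=\mathbb RJ\oplus\mathscr X\oplus\mathscr Y$ is an orthogonal decomposition of a Hilbert space. It contains $\chi$ and is closed under entrywise and spectral steps, and $|V|\to\|V\|$ in probability for every $V\in\mathscr H$. It has two linear isometric models, each sending $J$ to $1$.*

i. *In the first model, the elements are random variables, $\mathscr X$ is a centered Gaussian space independent of the Bernoulli variable $\chi$, and entrywise steps act pointwise.*

ii. *In the second model, the elements lie in $L^2(\tau)$, $\mathscr Y$ is a circular family, and spectral steps act on singular values.*

*Proof.* Let $\mathscr H_0=\mathbb RJ+\bigcup\mathcal X_k+\bigcup\mathcal Y_k$. Conditions (9) and (10) can always be met by subtracting a linear function. Thus $\mathscr H_0$ is both the set of all $f(w)$, with $f$ having bounded first and second derivatives, and the set of all $\Phi^{-1}P(\hat y)$.

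By Proposition 2, the maps $f(w)\mapsto f(Z)$ and $\Phi^{-1}P(\hat y)\mapsto P(c)$ preserve norms. They are therefore well defined and extend to the closure of $\mathscr H_0$. Gaussian integration by parts and (9) give $\mathscr X\perp\mathscr Y$, so this closure is $\mathscr H$. Convergence in probability holds on $\mathscr H_0$ by concentration and passes to the closure.

Both kinds of step are Lipschitz, on sequences and in the respective model. It suffices to apply them to elements of $\mathscr H_0$. An entrywise step then gives $F(w)$, where $F$ has linear growth and is continuous off the hyperplane that defines $\chi$. The matrix $\chi$ itself has this form. The hyperplane is null for $Z$, so $(E_k)$ gives $\|F(w)-f(w)\|^2=\mathbb E(F-f)^2(Z)$ for smooth compactly supported $f$. This can be made arbitrarily small.

For a spectral step, $P(\hat y)$ and $P(c)$ have bounded operator norms. We approximate $h$ uniformly on a compact interval by odd polynomials. ∎

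All limits above are computed recursively inside the two models. They do not depend on the sequence of Hadamard matrices.

### 3.3 Sharp thresholds

Call the elements of $\mathbb RJ+\mathscr X$ *Gaussian views* and those of $\mathbb RJ+\mathscr Y$ *circular views*.

For a finite-dimensional space $\mathcal U$ of Gaussian views, let $\mathcal E(\mathcal U)$ consist of all $f(\chi;u_1,\dots,u_p)$ with $u_i\in\mathcal U$, with $f$ Lipschitz in $u$, and with $f(0;\cdot)$ odd. For a finite-dimensional space $\mathcal W$ of circular views, let $\mathcal S(\mathcal W)$ be the closed span, in the second model, of the alternating products $w_1w_2^*w_3\cdots w_{2r+1}$ with $w_i\in\mathcal W$. The first space is closed under entrywise steps. The second is closed under spectral steps, by polynomial approximation.

**Lemma 3.**

i. *Every element of $\mathcal E(\mathcal U)$ is a member of $\mathcal U$ plus a circular view. If $\operatorname{snr}\le s$ on $\mathcal U$, then every circular view in $\mathcal E(\mathcal U)$ has $\operatorname{snr}\le\psi(s)$.*

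ii. *Every element of $\mathcal S(\mathcal W)$ is a member of $\mathcal W$ plus a Gaussian view. If $\operatorname{snr}\le\gamma$ on $\mathcal W$, then every Gaussian view in $\mathcal S(\mathcal W)$ has $\operatorname{snr}\le\phi(\gamma)$.*

*Proof.* An element of $\mathscr X$ orthogonal to the noises of $\mathcal U$ is independent of every $V\in\mathcal E(\mathcal U)$. The $\mathscr X$-component of $V$ is therefore the noise of a member of $\mathcal U$. This proves the first claim of (i).

Suppose that $\operatorname{snr}\le s$ on $\mathcal U$. There is then a vector $\zeta$ in the span of the noises, with $\|\zeta\|\le1$, such that $a=\sqrt s\langle\zeta,x\rangle$ for every $a+x\in\mathcal U$. Enlarge the model and add an independent Gaussian component to make $\|\zeta\|=1$. Put $u_*=\sqrt s+\zeta$. Every member of $\mathcal U$ is now a multiple of $u_*$ plus a centered Gaussian variable independent of $u_*$.

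Let $w\in\mathcal E(\mathcal U)$ be a circular view. Its noise is orthogonal to $\zeta$. On $\{\chi=0\}$, any $\alpha u_*+\beta w$ is an odd function of $u_*$ and the remaining Gaussian variables. Averaging over the latter leaves an odd function of $u_*$. Hence $\|1-\alpha u_*-\beta w\|^2\ge(1-\rho)m(s)$, and (5) gives $\operatorname{snr}w\le\psi(s)$.

The proof of (ii) is the same, with freeness in place of independence and $w_*=\sqrt\gamma+\zeta$. Averaging is replaced by the trace-preserving conditional expectation onto the algebra generated by $\zeta$. We must check that this maps an odd alternating product of $w_*$ and circular elements free from it to an odd polynomial in $w_*$.

The conditional expectation is a sum over noncrossing pairings of those circular elements, in which each outermost paired interval is replaced by a scalar [18]. A pair joins a starred position to an unstarred one, so each deleted interval has even length. What remains has the form $w_*(w_*^*w_*)^r$, as required. ∎

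By Theorem 1, the quantity $n^{-2}\|X^K-H\|_F^2$ converges in probability for every first-order method. We call its limit the *error* of the method.

**Theorem 2.** *If $\rho>\rho_*$, there are first-order methods with arbitrarily small error. If $\rho<\rho_*$, the errors of all first-order methods are bounded below by a positive constant depending only on $\rho$. For entrywise linear methods, both statements hold with $1/2$ in place of $\rho_*$.*

*Proof.* From (6),
$$\psi(\phi(\gamma))-\gamma=\frac1{(1-\rho)m(\phi(\gamma))}-\frac1{M(\gamma)}. \tag{13}$$

Let $\rho>\rho_*$. Then (13) is at least $(\rho-\rho_*)(1+\gamma)$ for all $\gamma$. The initial iterate $\chi$ is a circular view with positive snr.

Suppose that a circular view $w=\sqrt\gamma+c$ has been computed. Apply a function $h$ that nearly attains $M(\gamma)$, and subtract the multiple of $w$ given by Lemma 3(ii). By (5) and that lemma, the result is a Gaussian view whose snr $s$ is as close to $\phi(\gamma)$ as we wish.

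Scale this view to $u=\sqrt s+Z$, taking $u=0$ if $s=0$. The matrix $\chi+(1-\chi)\tanh(\sqrt s\,u)$ has error $(1-\rho)m(s)$. Subtracting a multiple of $u$ gives a circular view with snr $\psi(s)$, by (5) and Lemma 3(i). Since $\psi$ is continuous, each such round can increase $\gamma$ by at least $(\rho-\rho_*)(1+\gamma)/2$. Thus $\gamma\to\infty$, and a multiple of the current view has error $1/(1+\gamma)$.

Let $\rho<\rho_*$. By (13), there is $\gamma>0$ with $\psi(s)\le\gamma$, where $s=\phi(\gamma)$. For any method, we maintain spaces of views $\mathcal U,\mathcal W$ such that all iterates so far lie in $\mathcal U+\mathcal W$ and
$$\mathcal W\subset\mathcal E(\mathcal U),\qquad \mathcal U\subset\mathcal S(\mathcal W),\qquad \operatorname{snr}\le s\text{ on }\mathcal U,\qquad \operatorname{snr}\le\gamma\text{ on }\mathcal W .$$
By Lemma 3(i), we may start with $\mathcal U=\{0\}$ and $\mathcal W=\mathbb R\chi$.

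An entrywise step produces an element $u+w$ of $\mathcal E(\mathcal U)$, with $u\in\mathcal U$ and $w$ a circular view. We adjoin $w$ to $\mathcal W$, and Lemma 3(i) preserves the bound. A spectral step is handled in the same way by Lemma 3(ii). By (5), every iterate has error at least $1/(1+s+\gamma)=M(\gamma)>0$.

For entrywise linear methods, require $f(0;\cdot)$ to be linear in the definition of $\mathcal E(\mathcal U)$, and replace $\tanh(\sqrt s\,u)$ by $\sqrt s\,u/(1+s)$. The arguments are unchanged, with $1/(1+s)$ in place of $m(s)$. Formula (7) becomes $\sup_\gamma\gamma M(\gamma)$, which is $1/2$ by Lemma 1(ii). ∎

**Remark 1.** The lower bounds concern methods of any fixed length. They are not hardness results for arbitrary algorithms. Nor do they locate the transition of SPBO itself, whose step sizes and stopping times are adaptive.

## 4 An Exact Method for Hadamard Matrix Completion

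Theorem 2 leaves a small fraction of wrong signs. We remove them with a few reserved observations. In this section, $\operatorname{sign}(0)=1$.

Let $B$ be a sign matrix, and let $\mathcal J$ be an independent sample of rate $\eta$. Define
$$Y=B+\eta^{-1}\mathcal P_{\mathcal J}(H-B),\qquad \widehat H_{ij}=-\frac1{n-1}\sum_{k\ne i,\ l\ne j}Y_{il}Y_{kl}Y_{kj}. \tag{14}$$
The sum equals $(YY^\top Y)_{ij}-Y_{ij}(\|Y_{i\cdot}\|_2^2+\|Y_{\cdot j}\|_2^2)+Y_{ij}^3$, so $\widehat H$ costs $O(n^3)$ operations.

**Lemma 4.** *Let $\varepsilon$ and $\varepsilon'$ be the fractions of entries at which $B$ and $\operatorname{sign}\widehat H$ differ from $H$. Then $\mathbb E\varepsilon'\le C_1\eta^{-12}\varepsilon^2$ for an absolute constant $C_1$. For fixed $\eta,\delta>0$, uniformly in $B$ and $H$,*
$$\mathbb P(\varepsilon'>C_1\eta^{-12}\varepsilon^2+\delta)\to0 .$$

*Proof.* Write $Y=H+E$. The entries of $E$ are independent, centered and bounded by $2/\eta$, and they vanish where $B$ is correct. By orthogonality, (14) returns $H_{ij}$ when $E=0$. Thus $(n-1)(\widehat H_{ij}-H_{ij})$ is a sum of seven multilinear forms in the three disjoint groups of variables $E_{il}$, $E_{kl}$ and $E_{kj}$.

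We bound the sums of their squared coefficients, counting only wrong positions. Let $p_i$ and $q_j$ be the error fractions in row $i$ and column $j$.

- The four forms that involve $E_{kl}$ have coefficients $\pm1$ and at most $\varepsilon n^2$ terms each.
- In the form linear in $E_{il}$, the coefficient is $\sum_{k\ne i}H_{kl}H_{kj}=\pm1$. It has at most $\varepsilon n^2$ terms. The form linear in $E_{kj}$ is similar.
- The form in $E_{il}E_{kj}$ has coefficients $\pm1$ and at most $p_iq_jn^2$ terms.

Independent centered variables bounded by $R$ satisfy $\mathbb E(\sum a_r\xi_r)^4\le3R^4(\sum a_r^2)^2$. Applying this to each group in turn, with Minkowski's inequality, gives
$$\mathbb E(\widehat H_{ij}-H_{ij})^4\le C\eta^{-12}(\varepsilon+p_iq_j)^2 .$$
Let $\Psi=N^{-1}\sum_{i,j}\min\{1,(\widehat H_{ij}-H_{ij})^4\}$, so that $\varepsilon'\le\Psi$. Since $(p_iq_j)^2\le p_iq_j$ and the average of $p_iq_j$ is $\varepsilon^2$, we obtain $\mathbb E\Psi\le C_1\eta^{-12}\varepsilon^2$.

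For the second claim, call a sample good if $\|Y\|_2\le C_\eta\sqrt n$. For large $C_\eta$, this has probability $1-o(1)$. On good samples, $Y\mapsto\widehat H$ is $O_\eta(1)$-Lipschitz in Frobenius norm. Two good samples differing in at most $n^{3/2}$ positions therefore have values of $\Psi$ within $O_\eta(n^{-1/4})$.

By Markov's inequality, the good samples with $\Psi\le\mathbb E\Psi+\delta/2$ have probability bounded away from zero. By the bounded differences inequality, a random sample is within Hamming distance $n^{3/2}$ of this set with probability $1-o(1)$. ∎

For $\rho\ge0.45$ the whole method is explicit. We state it with $\rho_0=\rho_1$ from Lemma 1(iv), $\eta_k=(\rho-\rho_0)2^{-k-1}$, and a small constant $\varepsilon_0$ chosen below.

**Algorithm 1** (Regularized inversion with sign correction).

1. Draw from $\mathcal I$ independent samples $\mathcal I_0,\mathcal J_0,\mathcal J_1,\dots$ of rates $\rho_0,\eta_0,\eta_1,\dots$.
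2. Set $A=\mathcal P_{\mathcal I_0}H/\rho_0$ and $t=(1-\rho_0)/\rho_0$.
3. While $t>\varepsilon_0/2$, set $s=s_0(1/t)$ and $e=(1-\rho_0)m(s)$, and compute
$$Q=4A\big(A^\top A/n+(1-t/2)^2I\big)^{-1}-A,$$
$$A\leftarrow\frac{\mathcal P_{\mathcal I_0}H+\mathcal P_{\mathcal I_0^c}\tanh(sQ)-se\,Q}{1-e-se},\qquad t\leftarrow\frac e{1-e-se},$$
with $\tanh$ applied entrywise.
4. Set $B=\operatorname{sign}A$. For $k=0,1,\dots$, while $\varepsilon_0^{(3/2)^k}\ge n^{-2}$, replace $B$ by $\operatorname{sign}\widehat H$, using (14) with $\mathcal J_k$.
5. Return $B$.

**Theorem 3.** *Fix $\rho>\rho_*$. There is a randomized algorithm that, for every Hadamard matrix $H$ of order $n$, recovers $H$ from $\mathcal P_{\mathcal I}H$ with probability $1-o(1)$, uniformly in $H$. It uses $O(n^3\log\log n)$ arithmetic operations and $O(n^2)$ evaluations of $\tanh$. For $\rho\ge0.45$, Algorithm 1 has these properties.*

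*Proof.* Choose $\rho_0\in(\rho_*,\rho)$, or $\rho_0=\rho_1$ for Algorithm 1. The rates in Step 1 sum to at most $\rho$. Independent samples with these rates can therefore be coupled, position by position, to lie inside $\mathcal I$. The algorithm draws them from their conditional law given $\mathcal I$.

Put $\varepsilon_k=\varepsilon_0^{(3/2)^k}$. Since this decays doubly exponentially, we can choose $\varepsilon_0$ so small that
$$C_1\eta_k^{-12}\varepsilon_k^2\le2^{-k-1}\varepsilon_{k+1}\qquad\text{for all }k\ge0 .$$

Theorem 2 supplies a first-order method on $\mathcal I_0$ with error at most $\varepsilon_0/2$. By Lemma 1(iii), its spectral steps can be carried out with a bounded number of matrix inversions. It replaces Steps 2–3 in the general case.

For Algorithm 1, we claim that $H\circ A$ is always a circular view with mean $1$ and noise variance $t<2$. This holds initially. By Lemmas 1(i) and 3(ii), $H\circ Q$ is then a Gaussian view with mean $1$ and noise variance $1/s$. In the first model, $\chi+(1-\chi)\tanh(s+\sqrt sZ)$ has mean and second moment $1-e$. Its regression coefficient on the noise $Z/\sqrt s$ is $se$. The update in Step 3 therefore preserves the claim, and it sends $\gamma=1/t$ to $\psi(s_0(\gamma))$, computed at rate $\rho_0$. By Lemma 1(iv), this is at least $\gamma+c_0$. The loop ends after a bounded number of rounds with error at most $\varepsilon_0/2$.

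In both cases, $\operatorname{sign}A$ has error fraction at most $\varepsilon_0$ with probability $1-o(1)$. Suppose that round $k$ of Step 4 starts with error fraction at most $\varepsilon_k$. By Lemma 4, the probability that it ends above $\varepsilon_{k+1}$ is at most $2^{-k-1}$, and it tends to zero for each fixed $k$. By dominated convergence, the sum of these probabilities tends to zero. After $O(\log\log n)$ rounds, the error fraction is below $n^{-2}$, so $B=H$. ∎

## 5 Conclusion

Random Hadamard completion has a transition for first-order methods that does not depend on the matrix. Methods that are linear in the entries need half of them, which matches the dimension of the orthogonal group. Binarity lowers the threshold to $\rho_*<0.45$, and above $\rho_*$ completion is exact and takes polynomial time. We do not know whether any polynomial-time algorithm succeeds for all Hadamard matrices below $\rho_*$.

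## Appendix A. Proof of Lemma 1

Let $t=1/\gamma$, $y=1+\sqrt t\,c$, and $G(z)=\tau((y^*y+z)^{-1})$. The square case of the Dozier–Silverstein equation [19] states that
$$\frac1G=\frac1{1+tG}+z(1+tG),\qquad z\in\mathbb C\setminus(-\infty,0]. \tag{15}$$
With $\kappa=G/(1+tG)$, this becomes
$$z\kappa=(1-\kappa)(1-t\kappa)^2,\qquad zG=(1-\kappa)(1-t\kappa). \tag{16}$$

For $z>0$, put $h_z=y(y^*y+z)^{-1}$. Then $\tau(y^*h_z)=1-zG$ and $\|h_z\|^2=(zG)'$. Applying (4) to the series for $h_z$ at large $z$, and continuing analytically, gives
$$\tau(c^*h_z)=\sqrt t\,zG^2=\sqrt t\,\kappa(1-\kappa).$$
Consequently,
$$\tau(h_z)=\tau(y^*h_z)-\sqrt t\,\tau(c^*h_z)=\kappa. \tag{17}$$

*Item (i).* For $z>0$ we have $0<\kappa<\min\{1,1/t\}$, and $z$ is strictly decreasing in $\kappa$ on this interval. Hence $z=(1-t/2)^2$ corresponds to $\kappa=1/2$. At this point $\tau(y^*h_z)=\frac12+\frac t4$, and differentiating (16) gives $\|h_z\|^2=1/(4-2t)$. For $q=4h_z-y$, we obtain $\tau(q)=1$, $\tau(c^*q)=0$, and
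$$\|q-1\|^2=\frac{t(2+t)}{2-t}=\frac1{s_0(\gamma)} .$$

*Items (ii) and (iii).* The lower bound on $\phi$ follows from item (i) and (5).

Let $\mu$ be the singular value distribution of $y$. By (15), $G$ is locally bounded away from $z=0$, and $zG\to0$ as $z\to0$. Thus $\mu$ is absolutely continuous. Uniqueness of Stieltjes transforms shows that the functions $\sigma/(\sigma^2+z)$ span a dense subspace of $L^2(\mu)$. This proves (iii).

Let $e\in L^2(\mu)$ represent the functional $h\mapsto\tau(h(y))$. Then
$$M=1-\int e^2\,d\mu,\qquad \int\sigma e\,d\mu=1,\qquad \kappa(z)=\int\frac{\sigma e(\sigma)}{\sigma^2+z}\,d\mu(\sigma),$$
the last by (17). For $\mu$-almost every $\sigma$, the boundary value of $\kappa$ at $z=-\sigma^2$ is nonreal. Stieltjes inversion gives
$$\sigma e=\operatorname{Im}\kappa/\operatorname{Im}G=|1-t\kappa|^2 .$$

The cubic $(1-x)(1-tx)^2+\sigma^2x$ has roots $\kappa$, $\bar\kappa$ and a real root $\kappa_0$. Evaluating it at $x=1/t$ gives $\sigma^2=|1-t\kappa|^2(t\kappa_0-1)$. Hence $\kappa_0>0$ and $\sigma=e(t\kappa_0-1)$. Evaluating it at $\kappa_0$ then gives $1-e^2=1/\kappa_0$. Therefore $e^2<1$ and
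$$\sigma e=\frac{te^2}{1-e^2}-e^2 .$$
Integration and Jensen's inequality yield $1\ge t(1-M)/M-(1-M)$, which is $\phi\le\gamma(1-M)$. The two bounds on $\phi$ give $2\gamma<1/M\le2\gamma+1$, so $\sup\gamma M=1/2$.

*Item (iv).* Put $b(s)=1/m(s)-1-s\ge0$. Then
$$(1-\rho)(\psi(s)-\gamma)=b(s)+\rho(1+\gamma+s)-\gamma. \tag{18}$$
For $u=1+Z/\sqrt s$, the odd function $\sin(\pi u/2)=\cos(\pi Z/(2\sqrt s))$ is uncorrelated with $Z$. Computing its snr and applying (5) gives
$$b(s)\ge\beta(s):=\frac1{\cosh(\pi^2/(4s))-1}.$$

For $\rho=0.45$ and $s\ge s_0(\gamma)$, the right side of (18) is at least $b(s)-r(\gamma)$, where
$$r(\gamma)=\frac\gamma{10}-\frac{0.45}{2\gamma+1}.$$
The functions $r$ and $\beta$ are increasing, and so is $s_0$ for $\gamma\ge1/2$. Direct evaluation gives the following bounds.

| $\gamma$ | 1.25 | 1.38 | 1.5 | 1.75 | 2.5 |
|---|---|---|---|---|---|
| $r(\gamma)\le$ | −0.003 | 0.019 | 0.038 | 0.075 | 0.175 |
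| $\beta(s_0(\gamma))\ge$ | 0.020 | 0.045 | 0.080 | 0.186 | |

Each entry of the last row exceeds the bound on $r$ in the next column. Hence $b(s)-r(\gamma)\ge0.001$ for $\gamma\le2.5$.

For $\gamma\ge2.5$, we have $s\ge2\gamma/3$ and $v=\pi^2/(4s)<1.5$. On this range $\cosh v-1\le v$, so $b(s)\ge4s/\pi^2\ge0.27\gamma$.

At $\rho=0.45$, the quantity (18) is therefore at least $c_1(1+\gamma)$ for all $\gamma>0$, with some $c_1\in(0,0.001)$. Since $1+\gamma+s\le2(1+\gamma)$, we may take $\rho_1=0.45-c_1/4$ and $c_0=c_1/2$. Taking $s=\phi(\gamma)$ and using (13) gives $\rho_*\le\rho_1$.

Finally, take $\gamma=1/2$. Item (ii) gives $M\ge2-\sqrt2$ and $\phi<0.21$. Since $\tanh$ is odd and $1$-Lipschitz, $m(s)\ge1-s$, so $b(\phi)\le\phi^2/(1-\phi)<0.056$. Hence
$$\rho_*\ge1-\frac M{m(\phi)}=\frac{\gamma-b(\phi)}{1+\gamma+\phi}>\frac{0.444}{1.71}>\frac14 .\qquad∎$$
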